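\documentclass[10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Ph}{\mathbf P_h}
\newcommand{\Ps}{\mathbf P_\sigma}
\newcommand{\PU}{\mathbf P_U}
\newcommand{\EU}{\mathbf E_U}
\newcommand{\tl}{\tilde\lambda}
\newcommand{\ta}{\tilde a}
\newtheorem*{theorem}{Theorem}

\title{REM universality for linear random energy by changing one spin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Concetti and Franchini proved that an exponentially large random sample of the energy levels of $H_n(h,\sigma)=\sum_{i\le n}h_i(\sigma_i-m)$, suitably centered, converges to a Poisson point process with exponential intensity. Their proof rests on a sharp large-deviation theorem, and through it on a local central limit theorem. We give a short proof that needs neither. We center at a quantile, so that only ratios of tail probabilities matter, and we find these ratios by changing a single spin. The proof applies to i.i.d.\ spins with finitely many values, and to i.i.d.\ fields that are integrable, have no atom at $0$, and are not carried by any group $d\Z$. These hypotheses are weaker than the original ones. Under them we also recover the low-temperature Poisson--Dirichlet limit of the Gibbs weights and the formula for the free energy.
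\end{abstract}
\maketitle

\section*{Introduction}

In Derrida's Random Energy Model (REM) \cite{Derrida} the energies are independent, and their local statistics are Poissonian. REM universality is the persistence of these statistics when the energies are correlated. It was established in exponentially narrow energy windows by Borgs, Chayes, Mertens, and Nair \cite{BCMN} and by Bovier and Kurkova \cite{BK}, and for random samples of subexponential size by Ben Arous, Gayrard, and Kuptsov \cite{BGK}.

For the linear Hamiltonian, Concetti and Franchini reached samples of exponential size. Their letter \cite{CFletter} treats Ising spins, and also determines the Gibbs weights and the free energy. The detailed paper \cite{CF} allows any finite set of spin values. Their proof uses the sharp conditional large-deviation theorem of Bovier and Mayer \cite{BM}, followed by an analysis of the random rate function at finite $n$. That theorem is in turn derived, through uniform bounds on characteristic functions, from the local limit theory of Chaganty and Sethuraman \cite{CS}. Here we replace this whole chain by an elementary argument.

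Let $\Omega\subset\R$ be a finite set with at least two points, and let $s_-$ and $s_+$ be its minimum and maximum. Under $\Ps$ the spins $\sigma_i$ are i.i.d.\ with mean $m$, and take each value $s\in\Omega$ with probability $p(s)>0$. The fields $h=(h_i)_{i\ge1}$ are i.i.d., independent of the spins, with joint law $\Ph$ and expectation $\E$. The energy is
\[
H_n(h,\sigma):=\sum_{i=1}^n h_i(\sigma_i-m),\qquad \sigma\in\Omega^n .
\]
Fix $\rho\in(0,1)$, and put $p_*:=\max_s p(s)$ and $c_\rho:=-\rho\log p_*$. Let $(U_\sigma)_{\sigma\in\Omega^n}$ be independent uniform variables on $[0,1]$, independent of $h$, with law $\PU$. The sample is
\[
\mathcal G_n:=\{\sigma\in\Omega^n: U_\sigma<q_n(\sigma)\},
\qquad\text{where}\quad
q_n(\sigma):=e^{nc_\rho}\Ps(\sigma)\le p_*^{(1-\rho)n}.
\]
The model of \cite{CFletter} is the case $\Omega=\{-1,1\}$, $p(\pm1)=(1\pm m)/2$.

Throughout we assume
\begin{equation}\label{eq:H}
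\E|h_1|<\infty,\qquad \Ph(h_1=0)=0,\qquad \Ph(h_1\in d\Z)<1\ \text{ for every } d>0 .
\end{equation}
This follows from Assumption~1.1 of \cite{CF}, which asks for a third moment, a linear small-ball bound, and a density bounded below on an interval.

The limits are described by
\[
g(u):=\log\sum_{s\in\Omega}p(s)e^{u(s-m)},\qquad
G(\lambda):=\E\, g(\lambda h_1),\qquad
G^*(a):=\sup_{\lambda\in\R}\{\lambda a-G(\lambda)\},
\]
and by the constant
\[
\gamma:=-\Ph(h_1>0)\log p(s_+)-\Ph(h_1<0)\log p(s_-)\ \ge\ -\log p_*\ >\ c_\rho .
\]
As we check below, each $c\in(0,\gamma)$ determines a unique pair of positive numbers $(\ta,\tl)$ with $G^*(\ta)=c$ and $G'(\tl)=\ta$. Let $C_n=C_n(h)$ be measurable, with $C_n/n\to c$ almost surely. We center at a quantile:
\begin{equation}\label{eq:A}
T_n(a):=\Ps\bigl(H_n(h,\sigma)\ge a\bigr),\qquad
A_n(h):=\max\bigl\{a\in\R:\ T_n(a)\ge e^{-C_n}/\tl\bigr\}.
\end{equation}
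The maximum is attained at one of the finitely many energy levels, and is measurable in $h$. For the finitely many $n$ with $e^{-C_n}>\tl$ we set $A_n:=0$. Define
\[
K_n(h,\cdot):=e^{C_n}\Ps(H_n-A_n\in\cdot\,),\qquad
\mathbf H_n:=\sum_{\sigma\in\mathcal G_n}\delta_{H_n(h,\sigma)-A_n(h)},\qquad
Z_n(\beta):=\sum_{\sigma\in\mathcal G_n}e^{\beta H_n(h,\sigma)} .
\]
Let $w^{(n)}$ list the Gibbs weights $e^{\beta H_n(h,\sigma)}/Z_n(\beta)$, $\sigma\in\mathcal G_n$, in nonincreasing order, followed by zeros.

\begin{theorem}
Assume \eqref{eq:H}, and let $c$ and $C_n$ be as above. In \textup{(ii)--(iv)} take $c=c_\rho$ and $C_n=nc_\rho$. The following hold for $\Ph$-almost every $h$.
\begin{enumerate}
\item[(i)] $K_n(h,[x,\infty))\to e^{-\tl x}/\tl$ for every $x\in\R$. In particular, $K_n(h,\cdot)$ converges vaguely to $\mathcal D_{\tl}(dx):=e^{-\tl x}\,dx$.
\item[(ii)] Under $\PU$, the process $\mathbf H_n$ converges in distribution to the Poisson point process with intensity $\mathcal D_{\tl}$.
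\item[(iii)] For $\beta>\tl$, the law of $w^{(n)}$ under $\PU$ converges weakly on $\ell^1$ to the Poisson--Dirichlet law $\mathrm{PD}(\tl/\beta,0)$.
\item[(iv)] For $\beta>0$, $\PU$-almost surely,
\[
\lim_{n\to\infty}\frac1n\log Z_n(\beta)=F(\beta):=
\begin{cases}
c_\rho+G(\beta),&\beta\le\tl,\\
\beta\ta,&\beta>\tl .
\end{cases}
\]
\end{enumerate}
\end{theorem}

By dominated convergence, (ii) and (iii) also hold under the joint law of $(h,U)$. In that form, (ii) is the main theorem of \cite{CFletter,CF}.

All the difficulty lies in (i). With the centering \eqref{eq:A} we never need the prefactor of $T_n$, only the ratio $T_n(a+x)/T_n(a)$. By Bayes' rule, this ratio is controlled by the law of one spin conditioned on a high energy. For most spins, the crudest large-deviation estimate already determines that law.

The ingredients have classical sources. Ratio limit theorems for random walks go back to Chung and Erd\H os \cite{CE}, Kemeny \cite{Kemeny}, and Stone \cite{Stone}. From that line of work we borrow the principle that estimates on the exponential scale can suffice to find a ratio. The identification of the conditioned spins is a form of the Gibbs conditioning principle \cite{Csiszar}, and we prove it by a standard argument for the level-one inequality of Boolean analysis \cite{Talagrand}. Keller and Klein \cite{KK} study single-coordinate influences of halfspaces together with the local decay of tails of Rademacher sums. Quantile centering is standard in extreme value theory \cite{Resnick}, and maxima of exponentially many independent walks were studied by Durrett \cite{Durrett}. The Laplace-functional computation for (ii) and the truncation scheme for (iii) are the usual ones, also used in \cite{CFletter}. No result of \cite{CFletter,CF,BM,CS} enters the proofs.

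\section*{The conditional kernel}

This section proves (i). Its core is the following ratio limit. For almost every $h$, every $\lambda>0$, and every real sequence $(a_n)$ with $a_n/n\to G'(\lambda)$,
\begin{equation}\label{eq:ratio}
\lim_{n\to\infty}\frac{T_n(a_n+x)}{T_n(a_n)}=e^{-\lambda x}\qquad\text{for all }x\in\R .
\end{equation}

\medskip\noindent\emph{Notation and choice of the environment.}
Let $p_u(s):=p(s)e^{u(s-m)-g(u)}$ be the tilted law of one spin. It has mean $m+g'(u)$ and variance $g''(u)>0$. Thus $g'$ is bounded, and $G'(\lambda)=\E[h_1g'(\lambda h_1)]$ is continuous and strictly increasing, with $G'(0)=0$. The function
\[
\phi(u):=ug'(u)-g(u)=\sum_s p_u(s)\log\frac{p_u(s)}{p(s)}
\]
satisfies $\phi(0)=0$ and $\phi'(u)=ug''(u)$. As $u\to\pm\infty$, the law $p_u$ concentrates exponentially fast on $s_\pm$. Hence $\phi(u)\to-\log p(s_\pm)$, and $u^2g''(u)$ is bounded on $\R$. It follows that
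\[
I(\lambda):=G^*(G'(\lambda))=\lambda G'(\lambda)-G(\lambda)=\E\,\phi(\lambda h_1)
\]
increases continuously and strictly from $0$ to $\gamma$ on $[0,\infty)$. So $\tl=I^{-1}(c)$ and $\ta=G'(\tl)$.

Put $M_n(\lambda):=\sum_{i\le n}g(\lambda h_i)$. For almost every $h$ we have $C_n/n\to c$ and
\begin{gather}
M_n(\lambda)/n\to G(\lambda),\qquad M_n'(\lambda)/n\to G'(\lambda)\qquad\text{for all }\lambda>0,\label{eq:E1}\\
\liminf_{n\to\infty}\tfrac1n\#\{i\le n:h_i\in J\}>0\qquad\text{for every open interval $J$ meeting the support of $h_1$.}\label{eq:E2}
\end{gather}
Indeed, the strong law of large numbers covers rational $\lambda$ and intervals with rational endpoints, and monotonicity gives the rest. We fix such an $h$ for the remainder of the paper. The tilted measure is
\[
\mathbf P_\lambda(\sigma):=e^{\lambda H_n(h,\sigma)-M_n(\lambda)}\,\Ps(\sigma)=\prod_{i\le n}p_{\lambda h_i}(\sigma_i).
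\]
In Steps 1--3, $\lambda>0$ is fixed and $(a_n)$ is any sequence with $a_n/n\to G'(\lambda)$. Note that $(a_n+x)$ is then also such a sequence.

\medskip\noindent\emph{Step 1: the exponential order of the tail.}
Cram\'er's change of measure gives
\begin{equation}\label{eq:cramer}
T_n(a_n)=e^{-nI(\lambda)+o(n)} .
\end{equation}
The upper bound follows from \eqref{eq:E1} and Markov's inequality,
\begin{equation}\label{eq:chernoff}
T_n(a)\le e^{M_n(\lambda)-\lambda a}.
\end{equation}
For the lower bound, take $\theta>\lambda$ and $\varepsilon>0$. Under $\mathbf P_\theta$ the energy has mean $M_n'(\theta)=nG'(\theta)+o(n)$ and variance $\sum_i h_i^2g''(\theta h_i)=O(n)$. By Chebyshev's inequality, the event $\{a_n\le H_n\le n(G'(\theta)+\varepsilon)\}$ has $\mathbf P_\theta$-probability tending to $1$. Therefore
\[
T_n(a_n)\ge(1-o(1))\,e^{M_n(\theta)-n\theta(G'(\theta)+\varepsilon)}=e^{-n(I(\theta)+\theta\varepsilon)+o(n)} .
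\]
Letting $\varepsilon\downarrow0$ and $\theta\downarrow\lambda$ proves \eqref{eq:cramer}.

\medskip\noindent\emph{Step 2: given a high energy, most spins have the tilted law.}
For every $s\in\Omega$,
\begin{equation}\label{eq:gibbs}
\sum_{i\le n}\Bigl(\Ps(\sigma_i=s\mid H_n\ge a_n)-p_{\lambda h_i}(s)\Bigr)^2=o(n).
\end{equation}
To prove this, let $\mu:=\Ps(\,\cdot\mid H_n\ge a_n)$. By \eqref{eq:cramer}, it is well defined for large $n$, and
\[
\max_\sigma\frac{\mu(\sigma)}{\mathbf P_\lambda(\sigma)}\le\frac{e^{M_n(\lambda)-\lambda a_n}}{T_n(a_n)}=e^{o(n)} .
\]
Put $\xi_i:=\mathbf 1_{\{\sigma_i=s\}}-p_{\lambda h_i}(s)$ and $\Delta_i:=\int\xi_i\,d\mu$. Under $\mathbf P_\lambda$ the $\xi_i$ are independent and centered, and each ranges over an interval of length one. Hoeffding's lemma \cite{Hoeffding} says that such a variable satisfies $\int e^{t\xi_i}d\mathbf P_\lambda\le e^{t^2/8}$ for all real $t$. With Jensen's inequality, this gives
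\[
e^{\sum_i\Delta_i^2}\le\int e^{\sum_i\Delta_i\xi_i}\,d\mu
\le e^{o(n)}\int e^{\sum_i\Delta_i\xi_i}\,d\mathbf P_\lambda
\le e^{o(n)+\frac18\sum_i\Delta_i^2}.
\]
Hence $\sum_i\Delta_i^2=o(n)$, which is \eqref{eq:gibbs}.

\medskip\noindent\emph{Step 3: changing one spin.}
Let $D$ be the set of numbers $(s'-s)t$, where $s\ne s'$ are in $\Omega$ and $t$ is in the support of $h_1$. We claim that for every $y\in D$, of either sign,
\begin{equation}\label{eq:onesided}
\limsup_{n\to\infty}\frac{T_n(a_n+x)}{T_n(a_n)}\le e^{-\lambda y}\qquad\text{whenever }x>y .
\end{equation}
Write $y=(s'-s)t$ and fix $\varepsilon>0$. By \eqref{eq:E2}, the fraction of indices $i\le n$ with
\[
y-\varepsilon<(s'-s)h_i<x
\]
is bounded away from $0$ for large $n$. Add \eqref{eq:gibbs} for $(a_n,s)$ to \eqref{eq:gibbs} for $(a_n+x,s')$, and among these indices choose $i=i_n$ with the smallest summand. That summand tends to $0$. Moreover $h_{i_n}$ stays bounded, so $\min_{r\in\Omega}p_{\lambda h_{i_n}}(r)$ stays away from $0$. Thus
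\begin{equation}\label{eq:good}
\Ps(\sigma_i=s\mid H_n\ge a_n)\sim p_{\lambda h_i}(s),\qquad
\Ps(\sigma_i=s'\mid H_n\ge a_n+x)\sim p_{\lambda h_i}(s'),
\end{equation}
where $\sim$ means that the quotient tends to $1$.

Changing $\sigma_i$ from $s'$ to $s$ subtracts $(s'-s)h_i<x$ from the energy. Since the other spins are independent of $\sigma_i$,
\[
\Ps(H_n\ge a_n+x\mid\sigma_i=s')\le\Ps(H_n\ge a_n\mid\sigma_i=s).
\]
By Bayes' rule and \eqref{eq:good}, this reads
\[
T_n(a_n+x)\,\frac{p_{\lambda h_i}(s')}{p(s')}\le(1+o(1))\,T_n(a_n)\,\frac{p_{\lambda h_i}(s)}{p(s)} .
\]
Inserting the definition of $p_u$, we get
\[
\frac{T_n(a_n+x)}{T_n(a_n)}\le(1+o(1))\,e^{-\lambda(s'-s)h_i}\le(1+o(1))\,e^{-\lambda(y-\varepsilon)} .
\]
Letting $\varepsilon\downarrow0$ proves \eqref{eq:onesided}.

The bound \eqref{eq:onesided} extends to finite sums $y=y_1+\dots+y_k$ of elements of $D$. To see this, write $x=x_1+\dots+x_k$ with $x_j>y_j$, apply \eqref{eq:onesided} with $(x_j,y_j)$ to the sequence $a_n+x_1+\dots+x_{j-1}$, and multiply over $j$. Since $D=-D$, these sums form a subgroup of $\R$. By \eqref{eq:H} it lies in no $d\Z$, so it is dense. Letting $y\uparrow x$ in this subgroup, we obtain
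\[
\limsup_{n\to\infty}\frac{T_n(a_n+x)}{T_n(a_n)}\le e^{-\lambda x}\qquad\text{for all }x\in\R .
\]
The same inequality for the sequence $a_n+x$ and the shift $-x$ is the matching lower bound. This proves \eqref{eq:ratio}.

\medskip\noindent\emph{Step 4: the quantile.}
If $0<\lambda_1<\tl<\lambda_2$, then $I(\lambda_1)<c<I(\lambda_2)$. By \eqref{eq:cramer} and \eqref{eq:A}, we have $nG'(\lambda_1)\le A_n\le nG'(\lambda_2)$ for large $n$. Hence
\begin{equation}\label{eq:Alim}
A_n/n\to G'(\tl)=\ta,
\end{equation}
and \eqref{eq:ratio} applies with $a_n=A_n$ and $\lambda=\tl$. For $\varepsilon>0$ and large $n$, the definition of $A_n$ gives
\[
1\le\tl\,e^{C_n}T_n(A_n)\le\frac{T_n(A_n)}{T_n(A_n+\varepsilon)}\longrightarrow e^{\tl\varepsilon}.
\]
So $e^{C_n}T_n(A_n)\to1/\tl$, and one more use of \eqref{eq:ratio} yields
\[
K_n(h,[x,\infty))=e^{C_n}T_n(A_n)\,\frac{T_n(A_n+x)}{T_n(A_n)}\longrightarrow\frac{e^{-\tl x}}{\tl}.
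\]
This proves (i).

\section*{REM universality of the sampled levels}

From now on $C_n=nc_\rho$, so that $K_n(h,\cdot)$ is the mean measure of $\mathbf H_n$ under $\PU$. By (i), its restriction to any half-line $[-M,\infty)$ converges weakly, as a finite measure, to the restriction of $\mathcal D_{\tl}$.

Let $f\ge0$ be bounded and continuous, and zero on some half-line $(-\infty,-M]$. Configurations are sampled independently and $\max_\sigma q_n(\sigma)\to0$, so
\begin{align*}
\log\EU\, e^{-\int f\,d\mathbf H_n}
&=\sum_{\sigma\in\Omega^n}\log\Bigl(1-q_n(\sigma)\bigl(1-e^{-f(H_n(h,\sigma)-A_n)}\bigr)\Bigr)\\
&=-(1+o(1))\int(1-e^{-f(x)})\,K_n(h,dx)
\ \longrightarrow\ -\int(1-e^{-f})\,d\mathcal D_{\tl}.
\end{align*}
The limit is the logarithm of the Laplace functional of the Poisson process with intensity $\mathcal D_{\tl}$. Convergence of Laplace functionals on continuous, compactly supported $f\ge0$ is equivalent to convergence in distribution for the vague topology \cite[Proposition~3.19]{Resnick}. This proves (ii), the main theorem. Since $f$ was not required to vanish near $+\infty$, the convergence even holds for point processes on $(-\infty,+\infty]$.

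\section*{The Poisson--Dirichlet structure of the Gibbs weights}

Let $\beta>\tl$. To deduce (iii) from (ii), we must show that levels far below $A_n$ carry little weight. Fix $b\in(\tl,\beta)$ and put $k_n(j):=K_n(h,[-j,\infty))$. We claim that for all large $n$,
\begin{equation}\label{eq:left}
k_n(j)\le(1+1/\tl)\,e^{bj}\qquad\text{for all integers }j\ge0 .
\end{equation}
By \eqref{eq:chernoff}, $k_n(j)\le e^{r_n+\tl j}$ with $r_n:=|nc_\rho+M_n(\tl)-\tl A_n|$. This gives \eqref{eq:left} for $j\ge J_n:=r_n/(b-\tl)$. By \eqref{eq:E1} and \eqref{eq:Alim}, $J_n=o(n)$. Let $j_n$ maximize $k_n(j+1)/k_n(j)$ over the integers in $[0,J_n]$. Applied with $a_n=A_n-j_n$ and $x=-1$, the ratio limit \eqref{eq:ratio} shows that this maximum tends to $e^{\tl}<e^b$. So for large $n$ we have $k_n(j)\le k_n(0)e^{bj}$ for all $j\le J_n$. As $k_n(0)\to1/\tl$, the claim follows.

Let $v^{(n)}\in\ell^1$ list the numbers $e^{\beta x}$ in nonincreasing order, followed by zeros, where $x$ runs over the points of $\mathbf H_n$ with multiplicity. For an integer $M\ge0$, let $v^{(n,M)}$ be the same list formed from the points $x\ge-M$ only. Define $v$ and $v^{(M)}$ in the same way from the points $\eta_1>\eta_2>\cdots$ of the limiting Poisson process.

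The truncated list is a continuous function of a point measure on $(-\infty,+\infty]$ at every measure that charges neither $-M$ nor $+\infty$. By the previous section, $v^{(n,M)}\to v^{(M)}$ in distribution. For large $n$, \eqref{eq:left} gives
\[
\EU\|v^{(n)}-v^{(n,M)}\|_1=\int_{(-\infty,-M)}e^{\beta x}K_n(h,dx)
\le\sum_{j\ge M}e^{-\beta j}k_n(j+1)=O\bigl(e^{-(\beta-b)M}\bigr),
\]
uniformly in $n$. Similarly, $\|v-v^{(M)}\|_1$ has mean $\int_{-\infty}^{-M}e^{(\beta-\tl)x}dx$, which tends to $0$ as $M\to\infty$. Testing against bounded Lipschitz functions on $\ell^1$, and letting first $n$ and then $M$ tend to infinity, we conclude that $v^{(n)}\to v$ in distribution. Normalization is continuous on $\ell^1\setminus\{0\}$, so $w^{(n)}\to v/\|v\|_1$ in distribution.

The numbers $\tau_k:=e^{-\tl\eta_k}/\tl$ are the arrival times of a Poisson process of rate one, and
\[
\frac{v}{\|v\|_1}=\Biggl(\frac{\tau_k^{-1/\alpha}}{\sum_j\tau_j^{-1/\alpha}}\Biggr)_{k\ge1},\qquad \alpha:=\tl/\beta\in(0,1).
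\]
This is the standard representation of $\mathrm{PD}(\alpha,0)$ \cite[Proposition~10]{PY}, and (iii) follows.

\section*{Free energy}

Part (iv) needs only Step~1. We use only the first Borel--Cantelli lemma, so the samples for different $n$ may be coupled in any way. Put $\theta:=\min(\beta,\tl)$. Since $c_\rho+G(\tl)=\tl\ta$, in both temperature regimes we have
\[
F(\beta)=\frac\beta\theta\bigl(c_\rho+G(\theta)\bigr)=c_\rho-I(\theta)+\beta G'(\theta).
\]

For the upper bound, note that $\EU Z_n(\theta)=e^{nc_\rho+M_n(\theta)}$. By Markov's inequality and Borel--Cantelli, almost surely $Z_n(\theta)\le n^2e^{nc_\rho+M_n(\theta)}$ for large $n$. As $\beta\ge\theta$, we have $Z_n(\beta)\le Z_n(\theta)^{\beta/\theta}$. Hence $\limsup_n\frac1n\log Z_n(\beta)\le F(\beta)$.

For the lower bound, take $0<\lambda<\theta$, and let $N_n$ count the $\sigma\in\mathcal G_n$ with $H_n(h,\sigma)\ge nG'(\lambda)$. By \eqref{eq:cramer}, $\EU N_n=e^{n(c_\rho-I(\lambda))+o(n)}$, which grows exponentially because $\lambda<\tl$. The count $N_n$ is a sum of independent indicators, so its variance is at most its mean. Thus $\PU(N_n<\frac12\EU N_n)\le4/\EU N_n$, which is summable over large $n$. Since $Z_n(\beta)\ge N_ne^{n\beta G'(\lambda)}$, almost surely
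\[
\liminf_{n\to\infty}\frac1n\log Z_n(\beta)\ge c_\rho-I(\lambda)+\beta G'(\lambda).
\]
Letting $\lambda\uparrow\theta$ along a sequence proves (iv).

\section*{Conclusion}

Under \eqref{eq:H}, the Poisson limit for the linear model follows from Cram\'er's estimate, the conditional law of one spin, and the density of the group generated by single-spin energy changes. No characteristic function or central limit theorem is involved.

For Ising spins, the arithmetic condition in \eqref{eq:H} cannot be dropped from (ii). If $h_1\in d\Z$ almost surely, all energy differences lie in $2d\Z$. Whatever the centering, the intervals $(0,d/2)$ and $(d,3d/2)$ are then never both occupied, while the Poisson process occupies both with positive probability.

The argument does not give the finite-$n$ equation for the centering that \cite{CFletter,CF} obtain in the course of their proof. Their theorems assert the existence of an $h$-measurable centering, and \eqref{eq:A} provides one. The choice is asymptotically immaterial: by (i) and the monotonicity of $T_n$, any sequence $A_n'$ with $e^{C_n}T_n(A_n')\to1/\tl$ satisfies $A_n'-A_n\to0$.

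\end{document}
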